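# Exact Periodic Implementation of Event-Triggered Control for Analytic Systems under Bounded Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the guarantees of an event-triggered controller can be transferred without loss to periodic event-triggered control (PETC). The plant and the feedback are real analytic, the trigger rule bounds the input error by a locally Lipschitz function of the state, and the rule keeps a compact set invariant. It may produce Zeno behavior or demand continuous feedback on an open set. The network is delay-free, acknowledges transmissions and loses a bounded number of successive packets. We call a PETC implementation exact if, at every time after a fixed transient, its state and accumulated cost are those of some trajectory obeying the original rule. Exact implementations exist for all analytic running costs if and only if the rule permits, from every state, one hold of fixed length within a fixed time. Every relative threshold on the control signal has this property. Asymptotic stability and arbitrary certified convergence rates therefore carry over, even for a polynomial loop that is unstable under all sufficiently fast periodic sampling. The result fails for smooth plants. The admissible sampling period is shown to be positive but is not computed.

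## I. Introduction

When a feedback loop is closed over a shared network, the input can be refreshed only occasionally, and some updates never arrive. Event-triggered control (ETC) refreshes the input when its error reaches a state-dependent threshold [3]. The threshold is chosen so that every trajectory respecting it is stable, safe or sufficiently fast. Periodic event-triggered control (PETC) tests the threshold only on a time grid [4]. This suits digital hardware, but the threshold can now be exceeded, and the original guarantee no longer applies.

Several nonlinear designs restore a guarantee. The methods of [5], [6] start from an ETC loop with a uniform minimum inter-event time, and [7] requires a suitable hybrid Lyapunov function. Proskurnikov and Mazo [2] preserve a general convergence rate, up to a factor $\sigma<1$, under a non-degeneracy condition on a Lyapunov function. Under that condition, Hertneck, Linsenmayer and Allgöwer [1] enlarge the bound on the maximum admissible sampling period (MASP) and allow bounded packet loss. Their Lyapunov function need not decrease monotonically. In all these designs, sufficiently fast periodic transmission serves as a safe fallback.

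Such a fallback is available for locally exponentially stable loops [10], but not in general. Even relative thresholds on an output cause Zeno behavior. The usual remedies either settle for practical stability [8] or impose further dissipation inequalities [9]. This leaves open which ETC rules can be implemented digitally with their guarantees intact.

We answer this question for analytic plants and feedback laws, locally Lipschitz thresholds and compact invariant sets, using the network model of [1]. No minimum inter-event time is needed. It suffices that one hold of fixed length is permitted within every time window of some fixed size. Under this condition we construct a PETC mechanism whose state, after a fixed transient, always lies in the reachable set of the ideal ETC loop for the same time. Any prescribed analytic running cost is matched as well. Conversely, if the condition fails, no bounded piecewise constant inputs with a uniformly bounded number of jumps can match the error energy of the ideal loop.

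The mechanism may violate the threshold for long stretches. Occasionally it sends a short burst of irregularly spaced packets. We prove that the total effect of the violations is *exactly* that of a small change in the timing of one burst.

The proof adapts several known ideas. Tightening a trigger rule to cover the next samples is used in [1], [6]. Ascending chains of Lie derivatives are used in [11]. Generic nonsingular inputs go back to [12]–[14], the use of free nilpotent Lie algebras to [15], and the invariance of finitely generated modules of vector fields to [16]. Exact reachability of a given target under sampling is studied in [17]. Here the matching has to be uniform near equilibria and other points where the endpoint map loses rank. We obtain this by working with the generators of a module instead of a basis of the tangent space.

Section II states the problem and Section III collects basic estimates. Section IV contains the mechanism and the main theorem, Section V gives examples, and Section VI concludes. The two long proofs are in the Appendix.

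*Notation.* Analytic means real analytic. A prime denotes a Jacobian, $\mathcal L_F$ is the Lie derivative along $F$, and $[A,B]=B'A-A'B$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the initial state, the losses, or the parameters $\eta,H,D,h,m$ introduced below.

## II. Problem Setup

### A. Basic Setup

Consider a plant and a feedback law
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p,\qquad \kappa:\mathbb R^n\to\mathbb R^p. \tag{1}$$
Let $F(x)=f(x,\kappa(x))$, with flow $\varphi_t$.

An *update set* is a closed set $\mathcal T\subset[0,\infty)$ containing $0$. Its *age* is $s(t)=t-\max(\mathcal T\cap[0,t])$. An *execution* is a solution of (1) with
$$u(t)=\kappa\big(x(t-s(t))\big),$$
and its *error* is $e=u-\kappa(x)$. A *hold* is a gap of $\mathcal T$ together with its left endpoint. Update times may accumulate or fill intervals, so executions include Zeno solutions and phases of continuous feedback.

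Given a threshold $\mu:\mathbb R^n\to[0,\infty)$, an execution is *admissible* if
$$\|e(t)\|\le\mu(x(t))\quad\text{for all }t. \tag{2}$$
The admissible executions are the trajectories of the ideal ETC loop, with early updates allowed.

**Assumption 1.** The maps $f$ and $\kappa$ are analytic and $\mu$ is locally Lipschitz. The set $\mathcal X\subset\mathbb R^n$ is compact, and admissible executions starting in $\mathcal X$ remain in $\mathcal X$.

Continuous feedback is admissible, so $\varphi_t(\mathcal X)\subset\mathcal X$ for $t\ge0$. We write $\mathcal N_j$ for the set of points at distance at most $j$ from $\mathcal X$.

### B. Network Model and Triggering Strategy

A PETC mechanism reads the state at the sampling times $h,2h,\dots$ and decides whether to send $\kappa(x)$. The actuator holds the last value received. We use the loss model of [1].

**Assumption 2.** The transmission at $t=0$ succeeds. At most $m$ successive packets are lost. All other packets are delivered and acknowledged without delay.

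We abbreviate $\bar h=(m+1)h$.

### C. Control Objective

Let $g:\mathbb R^n\times\mathbb R^p\to\mathbb R^k$ be an analytic running cost.

**Definition 1.** A PETC mechanism is an *exact implementation* of (2), with cost $g$ and transient $T^*$, if the following holds for every $x_0\in\mathcal X$ and every loss sequence allowed by Assumption 2. The solution $x$ exists and stays in $\mathcal N_1$ for all $t\ge0$. For every $t\ge T^*$ there is an admissible execution $z$ on $[0,t]$, with input $v$, such that
$$z(0)=x_0,\qquad z(t)=x(t),\qquad \int_0^t g(z,v)\,dr=\int_0^t g(x,u)\,dr. \tag{3}$$

The execution $z$ may depend on $t$. Every bound on the state or cost at a time $t\ge T^*$ that holds for all admissible executions then holds for the PETC loop, however it was established.

## III. Basic Results

Assumption 1 is in force throughout Sections III and IV.

### A. Finiteness Properties of Analytic Functions

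We use two classical facts.

**Proposition 1.**

(i) Let $Z_1,Z_2,\dots$ be analytic maps into $\mathbb R^l$ that extend holomorphically to a common complex neighborhood of a compact set $\mathcal N\subset\mathbb R^n$. There is $j_0$ such that, near each point of $\mathcal N$, every $Z_j$ is a linear combination of $Z_1,\dots,Z_{j_0}$ with analytic coefficients.

(ii) Let $\mathcal O$ be the ring of analytic germs at a point, with maximal ideal $\mathfrak m$. Every submodule $\mathcal M\subset\mathcal O^l$ satisfies $\bigcap_j(\mathcal M+\mathfrak m^j\mathcal O^l)=\mathcal M$.

*Proof.* Part (i) is the strong Noether property of coherent sheaves [18, Ch. II, §3], followed by taking real parts. Part (ii) is Krull's intersection theorem [19, Ch. 10]. ∎

Apply (i) to the components of $\mathcal L_F^i\kappa$, $i\ge1$. By compactness, there is $N$ such that
$$\rho(x):=\big\|(\mathcal L_F\kappa,\dots,\mathcal L_F^N\kappa)(x)\big\|\quad\text{satisfies}\quad\|\mathcal L_F^{N+1}\kappa\|\le C\rho\ \text{ on }\mathcal N_3. \tag{4}$$
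All errors will be measured relative to the locally Lipschitz function $\rho$.

### B. The Age as a Control Input

Let $\Psi_s(y)$ be the solution at time $s$ of $\dot x=f(x,\kappa(y))$, $x(0)=y$. Since $\Psi_0$ is the identity, $\Psi_s$ is injective on $\mathcal N_3$ for small $|s|$, and $\Psi_s^{-1}(x)$ is analytic near $\mathcal N_2\times\{0\}$. Put
$$E(x,s)=\kappa(\Psi_s^{-1}(x))-\kappa(x),\qquad G(x,s)=f\big(x,\kappa(x)+E(x,s)\big).$$
Fix a small $\bar\tau\in(0,1]$. For an update set with age $s\le\bar\tau$, the executions in $\mathcal N_2$ are precisely the solutions in $\mathcal N_2$ of
$$\dot x=G(x,s(t)), \tag{5}$$
and $e=E(x,s)$. This follows from uniqueness of solutions on each hold and from $G(\cdot,0)=F$. We also use (5) with arbitrary measurable $s$ taking values in $[0,\bar\tau]$.

**Lemma 1.** If $\bar\tau$ is small enough, then on $\mathcal N_2\times[0,\bar\tau]$
$$\|\partial_sE(x,s)\|\le C\rho(x),\qquad \|E(x,s)\|\le Cs\rho(x). \tag{6}$$
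Let $x,z$ solve (5) in $\mathcal N_2$ on an interval $I$, with inputs $s,\tilde s$ and $x(t_0)=z(t_0)$. Then, for $t,t'\in I$,
$$\rho(x(t))\le e^{C|t-t'|}\rho(x(t')), \tag{7}$$
$$\|x(t)-z(t)\|\le Ce^{C|I|}\rho(x(t_0))\int_I|s-\tilde s|. \tag{8}$$
During a hold of such a solution, $\|\dot e\|\le C\rho(x)$.

*Proof.* We have $f(x,\kappa(x)+e)-F(x)=O(\|e\|)$. Hence (4) gives
$$\Big\|\frac d{dt}\mathcal L_F^i\kappa(x)\Big\|\le C\big(\rho(x)+\|e\|\big),\qquad 0\le i\le N. \tag{9}$$
Consider the hold from $y=\Psi_s^{-1}(x)$ to $x$, which lies in $\mathcal N_3$. Along it, $\xi=(e,\mathcal L_F\kappa,\dots,\mathcal L_F^N\kappa)$ satisfies $\|\dot\xi\|\le C\|\xi\|$ and $\|\xi(0)\|=\rho(y)$. For small $\bar\tau$, $\xi$ changes by at most $\rho(y)/2$, so $\rho(y)\le2\rho(x)$.

Let $v(r)=\Psi_r'(y)F(y)$ and $w(r)=f(\Psi_r(y),\kappa(y))$. Then $v(0)=w(0)$ and
$$\dot v=f_xv+f_u\mathcal L_F\kappa(y),\qquad \dot w=f_xw.$$
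Thus $\|w-v\|\le C\rho(y)$. Differentiating $\Psi_s(y)=x$ at fixed $x$ gives
$$\partial_sE=-\kappa'(y)\Psi_s'(y)^{-1}w(s)=-\mathcal L_F\kappa(y)+O(\rho(y)).$$
Since $E(x,0)=0$, this proves (6). Inserting (6) into (9) gives (7) and the bound on $\dot e$. Finally,
$$\|G(x,s)-G(z,\tilde s)\|\le C\rho(x)|s-\tilde s|+C\|x-z\|,$$
so (8) follows from (7) and Gronwall's inequality. ∎

### C. A Lower Bound for Constant Inputs

**Lemma 2.** For every $\ell>0$ there is $c_\ell>0$ such that
$$\int_0^\ell\|v-\kappa(\varphi_t(x))\|\,dt\ge c_\ell\,\rho(x)\qquad\text{for all }x\in\mathcal X,\ v\in\mathbb R^p.$$

*Proof.* It suffices to treat small $\ell$. Expand $v-\kappa(\varphi_t(x))$ to order $N$ in $t$. Rescaling to $[0,1]$ and using equivalence of norms on polynomials shows that the Taylor polynomial has $L^1(0,\ell)$ norm at least $c\ell^{N+1}\rho(x)$. By (4) and (7), the remainder has norm at most $C\ell^{N+2}\rho(x)$. ∎

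## IV. Main Results

### A. Re-Timing a Burst

A *burst* is a sequence of $L$ consecutive holds. The next lemma shows that one suitably spaced burst can absorb any small change of the age before or after it.

**Lemma 3.** Let $g$ be analytic. After decreasing $\bar\tau$, there are $L\in\mathbb N$, $\vartheta\in(1,2)^L$ and $H_0\in(0,\bar\tau/2]$ such that, for every $H\in(0,H_0]$ and $T_2>0$, there are $\varepsilon_*,C_*>0$ with the following property.

Let $x:[0,t_1]\to\mathcal N_1$, $t_1\le T_2$, be an execution with age $s\le\bar\tau$. Suppose an interval $I\subset[0,t_1]$ is filled by a burst whose vector of lengths $\theta$ satisfies $\|\theta-H\vartheta\|\le\varepsilon_*$. Let $\tilde s:[0,t_1]\setminus I\to[0,\bar\tau]$ be measurable, with
$$d:=\int_{[0,t_1]\setminus I}|s-\tilde s|\le\varepsilon_*.$$
Then $\tilde s$ can be defined on $I$ as the age of a burst that fills $I$ and has lengths in $(0,2H]$, in such a way that:

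1. $\int_0^{t_1}|s-\tilde s|\le C_*d$;
2. the solution of $\dot z=G(z,\tilde s)$, $z(0)=x(0)$, stays in $\mathcal N_2$ and has the same final state and accumulated cost as $x$.

*Proof.* See Appendix A. ∎

### B. The PETC Mechanism

For small $\eta>0$, let $\underline\mu_\eta(x)=\min_{|r|\le\eta^2}\mu(\varphi_r(x))$. Choose any function $\mu_\eta$ with
$$\underline\mu_\eta-2\eta\rho\le\mu_\eta\le\underline\mu_\eta-\eta\rho\quad\text{on }\mathcal N_1. \tag{10}$$
This tightened threshold tends uniformly to $\mu$ as $\eta\to0$. It may be negative.

Algorithm 1 transmits when the error exceeds $\mu_\eta$ or a time-out expires. It also requests a burst at the first sampling time with $\mu_\eta\ge0$, and does so again after each pause of length $D\ge0$. We set $\vartheta_0=0$.

**Algorithm 1.** Initially `mode = idle`, `pending = false` and `next = 0`. The following is run at each sampling time $t>0$, with current state $x$, held input $u$ and age $s$.

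```
1  if mode = idle and t ≥ next and μ_η(x) ≥ 0:
2      mode ← 0                                  (burst request)
3  if mode = idle:
4      if ‖u − κ(x)‖ > μ_η(x) or s ≥ τ̄/2:  pending ← true
5  else if s ≥ H·ϑ_mode:  pending ← true
6  if pending:
7      send κ(x)
8      if acknowledged:
9          u ← κ(x);  s ← 0;  pending ← false
10         if mode = L:  mode ← idle;  next ← t + D
11         else if mode ≠ idle:  mode ← mode + 1
```

**Theorem 1.** Under Assumptions 1 and 2, the following statements are equivalent.

**(a)** There are $T,\ell>0$ such that from every $x_0\in\mathcal X$ there is an admissible execution on $[0,T]$ with a hold of length at least $\ell$.

**(b)** There are $T,\ell,\eta_0>0$ such that, for every $x_0\in\mathcal X$,
$$\mu(\varphi_t(x_0))\ge\eta_0\|\mathcal L_F\kappa(\varphi_t(x_0))\| \tag{11}$$
holds on some interval $J\subset[0,T]$ of length $\ell$.

**(c)** For every analytic cost $g$ there are $\bar\tau,L,\vartheta,T^*$ with the following property. For all sufficiently small $\eta$ and every $D\ge0$, there are $H,h^*>0$ such that Algorithm 1 is an exact implementation of (2), with cost $g$ and transient $T^*$, whenever $(m+1)h\le h^*$.

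**(d)** There are $T>0$, $K\in\mathbb N$ and a compact $U\subset\mathbb R^p$ with the following property. From every $x_0\in\mathcal X$, some $U$-valued piecewise constant input with at most $K$ jumps generates a solution on $[0,T]$ whose error energy $\int_0^T\|u-\kappa(x)\|^2dt$ is at most that of some admissible execution from $x_0$.

*Proof.* See Appendix B. ∎

Condition (b) involves only the continuous-time loop. Any exact implementation with cost $\|u-\kappa(x)\|^2$ implies (d). So whenever some PETC mechanism is exact for this cost, Algorithm 1 can be made exact for every analytic cost.

**Corollary 1.** Let $f(0,0)=0$ and $\kappa(0)=0$. Let $V\in C^1$ be positive definite and radially unbounded, and let $\mathcal X$ be a sublevel set of $V$ with positive level. Suppose that, for some $\gamma$ of class $\mathcal K$ and $\sigma\in(0,1]$,
$$V'(x)f(x,\kappa(x)+e)\le-\sigma\gamma(V(x))\quad\text{whenever }\|e\|\le\mu(x) \tag{12}$$
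on a neighborhood of $\mathcal X$. If (b) and Assumption 2 hold, then Algorithm 1, tuned as in (c), makes the origin asymptotically stable with $\mathcal X$ in its region of attraction. Moreover,
$$V(x(t))\le S(t,x_0)\quad\text{for all }t\ge T^*,$$
where $\dot S=-\sigma\gamma(S)$ and $S(0,x_0)=V(x_0)$.

*Proof.* Admissible executions satisfy the bound by comparison, and (3) transfers it. On $[0,T^*]$ we have $\|\dot x(t)\|\le C\max_{r\le t}\|x(r)\|$, hence $\|x(t)\|\le C\|x_0\|$. The two bounds give stability and convergence. ∎

**Corollary 2.** If Assumptions 1 and 2 hold with $\mu=\delta\|\kappa\|$ for some $\delta>0$, then (a)–(d) hold.

*Proof.* Lemma 2 with $v=0$ gives a time in $[0,1]$ at which $\|\kappa(\varphi_t(x_0))\|\ge c\rho(x_0)$. By (7), $\|\mathcal L_F\kappa(\varphi_t(x_0))\|\le C\rho(x_0)$ on $[0,1]$. So half of the lower bound persists on an interval of uniform length, and (11) holds there. ∎

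An analytic loop that tolerates arbitrarily small time-varying relative input errors on $\mathcal X$ therefore keeps its guarantees under PETC. For scalar $\kappa$ and $\delta<1$, the ideal rule itself needs infinitely many updates at every zero crossing of $\kappa$. Relative thresholds on a transmitted analytic output are included: take that output as $\kappa$ and absorb the analytic controller into $f$.

**Remark 1.** The non-degeneracy assumption of [1], [2] implies $\|V'\|\|F\|\le C|V'F|$. Together with $V'F\le-\gamma(V)$, this gives (12) for any $\sigma<1$, with $\mu=\delta\|F\|$ and $\delta$ small. Then (11) holds at *all* times, whereas Theorem 1 needs it on one interval per window. In exchange, [1] needs no analyticity, gives an explicit sampling period, and has the time shift $(m+1)h$ in place of our transient $T^*$.

**Remark 2.** Each burst uses $L+1$ successful transmissions, and bursts are at least $D$ apart. Their average rate can be made arbitrarily small by increasing $D$, at the price of a smaller $h^*$.

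## V. Examples

Consider the planar systems
$$\dot x=\begin{pmatrix}-x_2\\x_1\end{pmatrix}+\big(w(x)(u-x_1)^2-b(\|x\|)\big)x,\qquad\kappa(x)=x_1.$$
In polar coordinates $(r,\alpha)$ they read $\dot\alpha=1$ and $\dot r=r(we^2-b(r))$. We use three choices.

| | $w(x)$ | $b(r)$ | $\mu(x)$ |
|---|---|---|---|
| E1 | $x_2^2-x_1^2$ | $r^6$ | $\max\{0,\lvert x_1\rvert-\lvert x_2\rvert\}$ |
| E2 | $1$ | $r^4$ | $0$ |
| E3 | $\exp(-1/x_2)$ for $x_2>0$, else $0$ | $\exp(-1/r^2)$ | $\max\{0,-x_2\}$ |

In each case $w\le0$ wherever $\mu>0$. Admissible executions therefore satisfy $\dot r\le-rb(r)$, and any disc centered at the origin can serve as $\mathcal X$. On such a disc $|\mathcal L_F\kappa|\le Cr$. In E1 and E3 we have $\mu\ge r/3$ on a sector that is crossed in every revolution, so (b) holds.

Corollary 1 thus applies to E1 with $V=r^2$ and $\dot S=-2S^4$, which is the full continuous-time rate. This loop nevertheless has no MASP. Let $\nu(t)$ count the updates in $[0,t]$, and say that the update rate is *finite* if $\liminf_{t\to\infty}\nu(t)/t<\infty$.

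**Proposition 2.** In E1, fix any update set, independent of the initial state, with finite update rate and gaps at most $1$. Then the origin is unstable.

*Proof.* Suppose it is stable. For arbitrarily small $r_1$, all solutions from some circle $r=r_0>0$ then stay in $r\le r_1$. During a hold, $r$ changes by a factor $1+O(r_1^4)$. Hence $W=-1/(4r^4)$ satisfies
$$\dot W=-\cos(2\alpha)\big(\cos(\alpha-s)-\cos\alpha\big)^2+O(r_1^2).$$
Average over the initial angle. The first term has mean $\sin^2(s/2)\cos s$, which is at least $s^2/9$ for $s\in[0,1]$.

Hölder's inequality gives $\int_0^ts^2\ge t^3/(3\nu(t)^2)$. Along a sequence $t\to\infty$ with $\nu(t)\le\lambda t$, the mean of $W$ therefore increases by at least $t/(27\lambda^2)-Cr_1^2t$. For small $r_1$ this contradicts $W<0$. ∎

The other two examples show that the hypotheses matter even for mere convergence. By E2, global asymptotic stability of a polynomial loop is not enough. By E3, analyticity cannot be replaced by $C^\infty$ smoothness in the implication (b)⇒(c).

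**Proposition 3.** In E2 and E3, no piecewise constant input with finite update rate drives a nonzero state asymptotically to the origin.

*Proof.* Suppose $r(t)\to0$ and $\nu(t)\le\lambda t$ along a sequence $t\to\infty$. Put $W=\int_1^r d\zeta/(\zeta b(\zeta))$. Then $W\to-\infty$ and $\dot W=we^2/b-1\ge-1$.

Fix an integer $j\ge2\pi(\lambda+1)$. In each revolution, divide the time spent in $\alpha\in[\pi/4,3\pi/4]$ into $j$ equal intervals. We claim that $\int_Iwe^2/b>2$ for every sufficiently late such interval $I$ on which $u$ is constant.

Otherwise $W$ has total variation at most $4$ on $I$. Since $d\log r=b\,dW$, we get $r=\bar r(1+o(1))$ on $I$, where $\bar r$ is its initial value on $I$. Thus $x_1=\bar r(\cos\alpha+o(1))$, and $\int_Ie^2\ge c\bar r^2$ for any constant $u$. On $I$ we have $w/b\ge(2\bar r)^{-4}$ in E2 and $w/b\ge\exp\big(1/(4\bar r^2)-2/\bar r\big)$ in E3. In both cases the integral exceeds $2$ for small $\bar r$, which proves the claim.

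Along the chosen sequence, $[0,t]$ contains at least $t-O(1)$ of these intervals without a jump. Hence $W(t)\ge2t-t-O(1)$, contradicting $W\to-\infty$. ∎

## VI. Conclusion

For analytic loops with a locally Lipschitz threshold and a compact invariant set, exact PETC implementations for all analytic costs exist precisely when the rule recurrently permits a hold of fixed length. Bounded packet loss enters only through $(m+1)h\le h^*$. Neither a minimum inter-event time nor a positive MASP is required.

The argument relies on Noetherianity and gives no explicit $h^*$. It also assumes an exact model and excludes delay and noise. Effective bounds for polynomial systems, and extensions to delayed or disturbed loops, remain open.

## Appendix

### A. Proof of Lemma 3

Append time and accumulated cost to the state. Then (5) has the right-hand side
$$\bar G_s(x)=\big(G(x,s),\ 1,\ g(x,\kappa(x)+E(x,s))\big)=\sum_{j\ge0}s^jG_j(x).$$
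The augmented hold map $\bar\Psi_s$ satisfies $\partial_s\bar\Psi_s=\bar G_s\circ\bar\Psi_s$. All vector fields and Jacobians below depend only on the $x$-component of the augmented state.

*Step 1: finitely many generators.* Let $\mathfrak L$ be the real Lie algebra generated by the $G_j$. It is the image, under $X_j\mapsto G_j$, of the free Lie algebra on $X_0,X_1,\dots$. Give $X_j$ the weight $j+1$, and let weights add under brackets.

For $M\ge1$, choose a homogeneous basis of the part of weight at most $M$, with weights $\omega_1,\dots,\omega_q$. Let $Y(x)$ be the matrix whose $q$ columns are the images of this basis. All elements of $\mathfrak L$ are holomorphic on one complex neighborhood of $\mathcal N_2$. By Proposition 1(i), we can fix $M$ so that each of them has the form $Ya$ near every point of $\mathcal N_2$, with $a$ analytic.

We need the following consequence.

(∗) *Let $Z(x,\theta)$ be analytic near $\mathcal N_2\times\{0\}$, with all its Taylor coefficients in $\theta$ belonging to $\mathfrak L$. Then $Z=Y(x)a(x,\theta)$ with $a$ smooth near $\mathcal N_2\times\{0\}$. If the coefficients of degree below $M$ vanish, one can take $a=O(\|\theta\|^M)$.*

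Indeed, at a point $(x,0)$, every Taylor truncation of $Z$ in $\theta$ lies in the module generated by the columns of $Y$. By Proposition 1(ii), so does $Z$. A partition of unity in $x$ joins the local representations. For the last assertion, group the power series as $Z=\sum_{|\beta|=M}\theta^\beta Z_\beta$ and apply the first assertion to each $Z_\beta$.

Apply (∗) to $\bar G_s$ and to the brackets of the columns of $Y$. After decreasing $\bar\tau$, we obtain smooth $a$ and $B$ with
$$\bar G_s=Ya(\cdot,s),\qquad[\bar G_s,Y]=YB(\cdot,s)\qquad\text{near }\mathcal N_2\times[0,\bar\tau],$$
where the bracket is taken column by column.

Along any solution of the augmented system, let $\Phi$ be the transition matrix of the variational equation. Let $R$ be the transition matrix of $\dot R=-B(x(t),s(t))R$. The bracket identity shows that $Y(x(t))R(t,t')$ solves the variational equation. Therefore, for $t,t'$ in either order,
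$$\Phi(t,t')Y(x(t'))=Y(x(t))R(t,t'). \tag{13}$$

*Step 2: a nonsingular pattern.* Let $\mathfrak g$ be the free Lie algebra modulo the terms of weight above $M$. It is nilpotent of dimension $q$. In its simply connected Lie group, solve
$$\dot\psi=\psi X(\tau),\qquad\psi(0)=1,\qquad X(\tau)=\sum_j\tau^jX_j.$$
Put $\pi_L(\theta)=\psi(\theta_1)\cdots\psi(\theta_L)$. Let $\Lambda(\theta)$ be the $q\times L$ matrix whose $i$th column contains the coordinates of
$$(\partial_i\pi_L)\pi_L^{-1}=\operatorname{Ad}_{\psi(\theta_1)}\cdots\operatorname{Ad}_{\psi(\theta_i)}X(\theta_i). \tag{14}$$
We have $\frac d{d\tau}\operatorname{Ad}_\psi=\operatorname{Ad}_\psi\operatorname{ad}X(\tau)$, so the coefficient of $\tau^j$ in $\operatorname{Ad}_{\psi(\tau)}$ raises weights by $j$. Hence row $j$ of $\Lambda$ consists of homogeneous polynomials of degree $\omega_j-1$.

Let $q_0$ be the largest rank of $\pi_L'(\theta)$ over all $L$ and $\theta\in\mathbb R^L$. Near a point where it is attained, $\pi_L$ is a submersion onto a $q_0$-dimensional submanifold $\Sigma$. The map $\pi_{L+1}(\theta,\tau)=\pi_L(\theta)\psi(\tau)$ cannot have larger rank. Hence $y\dot\psi(\tau)\psi(\tau)^{-1}\in T_y\Sigma$ for all $y\in\Sigma$ and all $\tau$.

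The left-invariant fields $\operatorname{Ad}_{\psi(\tau)}X(\tau)$ are thus tangent to $\Sigma$, and so is the Lie algebra generated by their coefficients in $\tau$. The coefficient of $\tau^j$ is $X_j$ plus brackets of $X_0,\dots,X_{j-1}$. These elements generate $\mathfrak g$, so $q_0=q$.

For some $L$, a $q\times q$ minor of $\Lambda$ is therefore a nonzero polynomial. Fix $\vartheta\in(1,2)^L$ outside its zero set.

*Step 3: transfer to the plant.* Let $P_\theta=\bar\Psi_{\theta_L}\circ\dots\circ\bar\Psi_{\theta_1}$ and $Z=(P_\theta')^{-1}\partial_\theta P_\theta$. With $^*$ denoting pull-back, the $i$th column of $Z$ is
$$\bar\Psi_{\theta_1}^*\cdots\bar\Psi_{\theta_i}^*\bar G_{\theta_i}.$$
For any vector field $W$ we have $\frac d{d\tau}\bar\Psi_\tau^*W=\bar\Psi_\tau^*[\bar G_\tau,W]$. This is the same recursion as for $\operatorname{Ad}_\psi$. Comparison with (14) shows that all Taylor coefficients of $Z$ in $\theta$ lie in $\mathfrak L$, and that the terms of degree below $M$ sum to $Y\Lambda(\theta)$. By (∗),
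$$Z(x,\theta)=Y(x)\Gamma(x,\theta),\qquad\Gamma(x,\theta)=\Lambda(\theta)+O(\|\theta\|^M), \tag{15}$$
with $\Gamma$ smooth. Since $\omega_j\le M$,
$$\operatorname{diag}(H^{1-\omega_j})\,\Gamma(x,H\vartheta)=\Lambda(\vartheta)+O(H)$$
uniformly on $\mathcal N_2$. So $\Gamma(x,H\vartheta)$ has rank $q$ for all $x\in\mathcal N_2$ and $0<H\le H_0$, if $H_0$ is small.

Fix such an $H$. By compactness there is $\varepsilon_1>0$ such that $\Gamma^\dagger=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$ is continuous and bounded for $x\in\mathcal N_2$ and $\|\theta-H\vartheta\|\le\varepsilon_1$. We choose $\varepsilon_1$ so that this ball lies in $(0,2H)^L$.

*Step 4: keeping the endpoint fixed.* Outside $I$, put $s_\lambda=(1-\lambda)s+\lambda\tilde s$ for $\lambda\in[0,1]$. For $\theta'$ in the ball, start from $x(0)$ and concatenate three pieces: the input $s_\lambda$ before $I$, a burst with lengths $\theta'$, and the input $s_\lambda$ after $I$. The last piece is shifted in time if necessary. Let $\Theta(\lambda,\theta')$ be the augmented final state.

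If $\varepsilon_1$ and $\varepsilon_*$ are small in terms of $T_2$, Gronwall's inequality keeps all these trajectories in the interior of $\mathcal N_2$. The map $\Theta$ is then continuously differentiable.

Let $t_b$ be the start of the burst and $y$ the plant state at $t_b$. Let $\Phi_b$ be the transition matrix from $t_b$ to the final time. By (15), and by variation of constants with (13),
$$\partial_{\theta'}\Theta=\Phi_bY(y)\Gamma(y,\theta'),\qquad\partial_\lambda\Theta=\Phi_bY(y)\chi,$$
where
$$\chi(\lambda,\theta')=\int R(t_b,t)\,\partial_sa\;(\tilde s-s)\,dt.$$
The integral runs over the first and third pieces, with $\partial_sa$ evaluated along the trajectory. The function $\chi$ is continuous, and $\|\chi\|\le C_*d$.

Now solve
$$\frac{d\theta'}{d\lambda}=-\Gamma^\dagger(y,\theta')\,\chi(\lambda,\theta'),\qquad\theta'(0)=\theta.$$
The right-hand side is continuous and, after enlarging $C_*$, bounded by $C_*d$. If $(1+C_*)\varepsilon_*<\varepsilon_1$, Peano's theorem gives a solution on $[0,1]$ inside the ball. Along it $d\Theta/d\lambda=0$, so $\Theta(1,\theta'(1))=\Theta(0,\theta)$.

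The time component of this identity says that the new burst again fills $I$. The other components give assertion 2. The update times inside $I$ have moved by at most a constant times $d$, which gives assertion 1. ∎

### B. Proof of Theorem 1

Let (b′) be statement (b) with (11) replaced by
$$\mu(\varphi_t(x_0))\ge\eta_0\,\rho(x_0). \tag{16}$$

**(b) ⇔ (b′).** By (7), (b′) implies (b). Conversely, let $J$ be as in (b). Apply Lemma 2 at the left end of $J$, with $v$ the value of $\kappa$ there. With (7), this gives
$$\max_{t\in J}\|\mathcal L_F\kappa(\varphi_t(x_0))\|\ge c\rho(x_0).$$
By (4) and (7), the function $t\mapsto\mathcal L_F\kappa(\varphi_t(x_0))$ has Lipschitz constant $C\rho(x_0)$ on $[0,T]$. Half of the lower bound therefore persists on a subinterval of $J$ of uniform length. This gives (b′).

**(b′) ⇒ (a).** Use continuous feedback, except for one hold of length $\ell'\le\min\{\ell,\bar\tau\}$ at the start of $J$. By Lemma 1, on that hold
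$$\|e\|\le C\ell'\rho(x_0),\qquad\mu(x)\ge(\eta_0-C\ell')\rho(x_0).$$
The execution is admissible for a small $\ell'$ independent of $x_0$.

**(a) or (d) ⇒ (b′).** Take $T$ from (a) or (d). We compare a lower and an upper bound on the error.

First consider a solution from $x_0\in\mathcal X$ whose input lies in a fixed compact set and is constant on a subinterval of $[0,T]$ of fixed length. We claim that
$$\int_0^T\|e\|\,dt\ge c\rho(x_0). \tag{17}$$
Since $\rho$ is bounded on $\mathcal X$, we may assume that the integral is below a small constant. Gronwall's inequality then keeps $x$ in $\mathcal N_1$ and gives
$$\|x(t)-\varphi_t(x_0)\|\le C\int_0^t\|e\|. \tag{18}$$
Thus $\int_0^T\|u-\kappa(\varphi_t(x_0))\|\,dt\le C\int_0^T\|e\|$. Lemma 2 on the interval of constancy, together with (7), yields (17).

The bound (17) applies to the execution in (a), whose input lies in $\kappa(\mathcal X)$. It also applies to the input in (d), which is constant on an interval of length $T/(K+1)$. In either case, by the Cauchy–Schwarz inequality, every $x_0\in\mathcal X$ has an admissible execution with
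$$\int_0^T\|e\|^2dt\ge c\rho(x_0)^2. \tag{19}$$

Now suppose that (b′) fails. For each $\varepsilon\in(0,T)$ there is then $x_0\in\mathcal X$ such that every interval of length $\varepsilon$ in $[0,T]$ contains a time $t'$ with $\mu(\varphi_{t'}(x_0))<\varepsilon\rho(x_0)$. In particular $\rho(x_0)>0$.

Take any admissible execution from $x_0$. It stays in $\mathcal X$ and therefore satisfies (18). Given $t\in[0,T]$, choose $t'=t-s(t)$ if $s(t)\le\varepsilon$, so that $e(t')=0$. Otherwise choose $t'\in[t-\varepsilon,t]$ as above and use $\|e(t')\|\le\mu(x(t'))$. In both cases $u(t)=u(t')$, so (7) and (18) give
$$\|e(t)\|\le\|e(t')\|+\|\kappa(x(t))-\kappa(x(t'))\|\le C\varepsilon\rho(x_0)+C\int_0^t\|e\|.$$
Gronwall's inequality gives $\|e\|\le C\varepsilon\rho(x_0)$ on $[0,T]$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ this contradicts (19).

**(c) ⇒ (d).** Take $g=\|u-\kappa(x)\|^2$, $T=T^*$, $U=\kappa(\mathcal N_1)$ and $K=\lceil T^*/h\rceil$.

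**(b′) ⇒ (c).** Take $T,\ell,\eta_0$ from (b′) and $\bar\tau,L,\vartheta,H_0$ from Lemma 3. Put $T^*=T+1$ and $T_1=D+T+1$. The remaining parameters are chosen in this order:

1. a small $\eta\le1$;
2. $H\le H_0$ with $(2L+1)H\le\eta^2$;
3. a small $h^*\le H$.

Constants $C_*$ may depend on $g$, $H$ and $D$, but not on $h^*$. Let $\bar h\le h^*$.

Once `pending` is set, a packet arrives within time $mh$. Hence the holds of a burst satisfy $H\vartheta_i\le\theta_i\le H\vartheta_i+\bar h\le2H$. A burst ends within time $\eta^2$ of its request, and the age never exceeds $\bar\tau$.

In Steps 1–3 we work on a bounded time interval on which $x\in\mathcal N_1$, truncating the last hold at its end. A hold outside a burst is called *short* if its length is at most $\bar h$, and *long* otherwise.

*Step 1: slack outside short holds.* We show that, on long holds and on bursts, including an unfinished burst,
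$$\mu(x(t))-\|e(t)\|\ge\tfrac12\eta\rho(x(t)). \tag{20}$$
Let $t_0$ be a sampling time and $\rho_0=\rho(x(t_0))$. For $|t-t_0|\le\eta^2$, compare $x(t)$ with $\varphi_{t-t_0}(x(t_0))$ using (8). By (10),
$$\mu(x(t))\ge\mu_\eta(x(t_0))+(\eta-C\eta^2)\rho_0.$$

In a long hold, no packet is sent at the first sampling time after its start, since otherwise the hold would be short. The hold ends within $\bar h$ of the last sampling time without an attempt. Every $t$ in the hold is therefore within $\bar h$ of a sampling time $t_0$ in the same hold with $\|e(t_0)\|\le\mu_\eta(x(t_0))$. The bound on $\dot e$ in Lemma 1 gives
$$\|e(t)\|\le\mu_\eta(x(t_0))+C\eta^2\rho_0.$$

In a burst, let $t_0$ be the request time. The same inequality holds, because $\mu_\eta(x(t_0))\ge0$ and $\|e\|\le CH\rho_0$ by (6) and (7).

In both cases the slack is at least $(\eta-C\eta^2)\rho_0$. For small $\eta$, (7) gives (20).

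*Step 2: an admissible execution with the same endpoint.* Consider a segment of length at most $2T_1$ that starts at an update and contains a complete burst. Replace every short hold by continuous feedback, that is, set $\tilde s=0$ there. Keep $\tilde s=s$ elsewhere outside that burst. Then $d\le2T_1\bar h$.

For small $h^*$, Lemma 3 applies with $T_2=2T_1$. The resulting $\tilde s$ is the age of a closed update set. We thus obtain an execution $z$ with the same initial state, final state and cost as $x$. By (7) and (8),
$$\|z(t)-x(t)\|\le C_*h^*\rho(x(t)). \tag{21}$$

For small $h^*$, the execution $z$ is admissible:

- On the former short holds its error is zero.
- On long holds and on an unfinished burst it has the same age as $x$. Since $E$ and $\mu$ are Lipschitz, (20) and (21) leave a slack of at least $(\eta/2-C_*h^*)\rho(x)\ge0$.
- On the re-timed burst, (20) and (21) give $\mu(z)\ge\eta\rho(x)/4$ and $\rho(z)\le2\rho(x)$. By (6), the error is at most $CH\rho(x)\le C\eta^2\rho(x)$. This is at most $\eta\rho(x)/4$ for small $\eta$.

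We declare the final time an update time of $z$, which changes neither its state nor its cost.

If the segment contains no complete burst, we make the same replacement without re-timing. By (8), the resulting execution stays in $\mathcal N_2$ and satisfies (21). It is admissible by the first two items.

*Step 3: bursts recur.* Suppose that at time $t_0$ the mechanism is idle, the pause has expired, and $y=x(t_0)\in\mathcal X$. Suppose also that $x\in\mathcal N_1$ on $[t_0,t_0+T]$. We claim that a burst is requested by time $t_0+T$.

Otherwise $\mu_\eta(x)<0$ at all sampling times in $(t_0,t_0+T]$, and a packet is sent at each of them. The age is then at most $\bar h$ on $[t_0+\bar h,t_0+T]$. By (8),
$$\|x(t)-\varphi_{t-t_0}(y)\|\le Ch^*\rho(y)\quad\text{on }[t_0,t_0+T].$$
Let $J$ be the interval given by (b′) for $y$. Choose a sampling time $t$ such that $t-t_0$ is within $h$ of the midpoint of $J$. If $\eta^2+h^*<\ell/2$, then (16) gives
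$$\underline\mu_\eta(x(t))\ge(\eta_0-Ch^*)\rho(y).$$
By (7) and (10),
$$\mu_\eta(x(t))\ge(\eta_0-Ch^*-C\eta)\rho(y)\ge0$$
for small $\eta$ and $h^*$. This is a contradiction.

*Step 4: induction.* Let $a_0=0$, and let $a_j$ be the end of the $j$th burst. Suppose that $a_0,\dots,a_j$ exist, that successive ones differ by at most $T_1$, and that $x\in\mathcal N_1$ on $[0,a_j]$. Consider any $t\in[a_j,a_j+T_1]$ before the end of the next burst such that $x\in\mathcal N_1$ on $[0,t]$.

If $j=0$, the last part of Step 2 gives an admissible execution from $x_0$ within distance $C_*h^*$ of $x$. It remains in $\mathcal X$. For small $h^*$, the distance from $x(t)$ to $\mathcal X$ is therefore at most $1/2$.

If $j\ge1$, cut $[0,t]$ at $a_1,\dots,a_{j-1}$. Each piece has length at most $2T_1$ and contains one complete burst. The executions from Step 2 agree with $x$ at both ends of their pieces. They therefore concatenate to an admissible execution satisfying (3). In particular $x(t)\in\mathcal X$.

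In both cases, continuity shows that $x$ cannot leave $\mathcal N_1$ before the next burst ends or the time $a_j+T_1$ is reached. Apply Step 3 with $t_0=0$ if $j=0$, and with $t_0=a_j+D$ otherwise. It gives
$$a_{j+1}\le t_0+T+\eta^2\le a_j+T_1,$$
which closes the induction.

Finally, $a_j\to\infty$ and $a_1\le T^*$. So $x$ stays in $\mathcal N_1$ for all time, and (3) holds for every $t\ge T^*$. ∎
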